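# Lower Bounds for the Decomposition and Completion of Univariate Sum-of-Squares Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Fantuzzi and Papachristodoulou characterized the chordal decomposition and completion of sum-of-squares (SOS) matrices by semidefinite conditions on auxiliary Gram matrices. This paper limits how far those conditions can be simplified. We work in one variable, where the SOS property itself is decidable in polynomial time. Deciding exactly whether a tridiagonal partial matrix of unrestricted degree has an SOS completion is shown to be polynomial-time equivalent to general semidefinite feasibility. The same holds for decomposing a quadratic SOS matrix whose pattern is one large clique with pendant edges. We also prove unconditional bounds. For tridiagonal matrices of even order $r$, eliminating the Gram matrices requires polynomials of degree $2^{\Theta(r)}$, already for quadratic decomposition and quartic completion.

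## I. Introduction

For constant matrices, chordal sparsity makes decomposition and completion easy. A positive semidefinite (PSD) matrix with a chordal pattern is a sum of PSD matrices supported on cliques [2]. A chordal partial matrix has a PSD completion whenever its clique blocks are PSD [3], and one can be computed in polynomial time [4].

Polynomial entries behave differently. Both specified $2\times2$ blocks of

$$\begin{bmatrix}1&1+x^2&?\\ 1+x^2&(1+x^2)^2&2x\\ ?&2x&1\end{bmatrix}\tag{1}$$

are PSD for all $x\in\mathbb R$. However, any PSD completion annihilates $(1+x^2,-1,0)^{\mathsf T}$. The missing entry must then be $2x/(1+x^2)$, which is not a polynomial.

Zheng, Fantuzzi and Papachristodoulou [1] identified the extra conditions. A decomposition exists exactly when there is a block-sparse PSD Gram matrix. A completion exists exactly when the clique blocks have PSD Gram matrices that agree on their overlaps. Both tests are semidefinite programs. One might hope for simpler tests in one variable, since a fully specified univariate matrix can be checked by root counting.

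We prove the following for univariate matrices.

1) Any Gram-free description by polynomial sign conditions has exponential degree. For tridiagonal matrices of even order $r\ge4$, the degree is at least $2^{r/2}$ for quadratic decomposition and $2^{r-2}$ for quartic completion (Theorems 1 and 3).

2) Both exact tests are polynomial-time equivalent to general semidefinite feasibility. For decomposition we use quadratic entries and one large clique (Theorem 2). For completion we use a tridiagonal pattern and entries of growing degree (Theorem 4).

3) On trees, with entries of growing degree, the set of completions can be any compact rational spectrahedron, up to affine isomorphism (Theorem 5).

The closest earlier work is that of Zheng and Fantuzzi [11]. They constructed positive definite polynomial matrices with no decomposition and showed that multipliers restore one, but did not determine the difficulty of the tests. For constant matrices, arccosine conditions and boundaries of exponential degree are known for cycles [12], [13]. Theorem 3 finds the same behaviour on a path.

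Our reductions start from ellipsoid fitting, whose duality is studied in [14]. Bhardwaj, Chen and Narayanan [15] have already reduced semidefinite feasibility to fitting. We also use the classical device of repeated squaring [7], [8]; see [10] for the equivalence of strict and nonstrict feasibility. The new step is to realize these problems with a chordal pattern and a single variable.

Section II collects the tools, and Section III proves the lower bounds. Section IV draws consequences for SOS programs, and Section V lists the cases left open.

## II. Preliminaries

### A. Univariate SOS matrices

A symmetric polynomial matrix $P(x)=(p_{ij}(x))$ is *SOS* if $p_{ij}=\langle m_i,m_j\rangle$ for some vector polynomials $m_i$. In that case $2\deg m_i=\deg p_{ii}$. In one variable, $P$ is SOS if and only if $P(x)\succeq0$ for all real $x$ [5].

Fix a chordal graph with edge set $\mathcal E$, and let $\mathcal E^*$ consist of the edges, in both orientations, and all loops. A matrix supported on $\mathcal E^*$ is *decomposable* if it is a sum of SOS matrices supported on maximal cliques. A partial matrix specified on $\mathcal E^*$ is *completable* if it agrees there with an SOS matrix. Inspecting the diagonal shows that summands and completions never have higher degree than $P$.

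An $r\times r$ matrix of degree $2d$ is SOS exactly when the coefficients of $\lambda\mapsto\det(\lambda I+P(x))$ are nonnegative polynomials in $x$. For rational data, univariate sign determination checks this in polynomial time [6]. Polynomials are always encoded by their full lists of coefficients.

### B. Description degree

**Definition 1.** The *description degree* of a semialgebraic set is the least $\delta$ such that the set is a finite Boolean combination of sign conditions on real polynomials of degree at most $\delta$.

On any affine slice, the boundary of such a set is covered by the zero sets of finitely many nonzero polynomials of degree at most $\delta$. To see this, discard the polynomials that vanish identically on the slice. The others have locally constant signs away from their zeros.

Eliminating $k$ existentially quantified variables from conditions of degree $e\ge2$ produces conditions of degree $e^{O(k)}$ [6, Ch. 14]. The cone of univariate SOS matrices therefore has description degree $(dr)^{O(1)}$. For tridiagonal matrices of fixed degree, the clique Gram matrices in [1] involve $O(r)$ variables and conditions of bounded degree. Hence the decomposable and completable cones have description degree $2^{O(r)}$.

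### C. Semidefinite feasibility

SDFP is the problem of deciding whether a rational system of linear matrix inequalities (LMIs) has a real solution. It is not known to lie in NP, and it is at least as hard as comparing numbers given by arithmetic circuits [9]. We call a problem *SDFP-complete* if it is equivalent to SDFP under polynomial-time many-one reductions. Decomposability and completability reduce to SDFP by [1, Thms. 3 and 4], so only hardness needs proof.

We use three facts.

**(F1)** SDFP and its complement reduce to each other in polynomial time [7].

**(F2)** A feasible rational LMI system has a solution with coordinates bounded by $2^{2^L}$, where $L\ge1$ is a fixed polynomial in the input size [8]. Consequently, if some solution has a coordinate $t>0$, then some solution has $t\ge2^{-2^L}$, again with $L$ polynomial. This follows by adjoining $\left[\begin{smallmatrix}t&1\\1&t'\end{smallmatrix}\right]\succeq0$.

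**(F3)** Write $\Pi_C$ for the orthogonal projector whose kernel is the range of $C$. It is computable in polynomial time for rational $C$. If a symmetric matrix $H$ is positive definite on that range, then $\Pi_C+\varepsilon H+O(\varepsilon^2)\succ0$ for small $\varepsilon>0$. This follows from a Schur complement.

Part (b) of the next lemma is essentially known [14], [15]. We include a short proof.

**Lemma 1.**

(a) *Let $S=\{y\in[-1,1]^n: A(y)\succeq0\}$, where $A(y)=A_0+\sum_l y_lA_l$ is a rational symmetric pencil. One can compute in polynomial time a rational affine isomorphism from $S$ to a set*

$$\{M:\ \|M\|\le1,\ u_k^{\mathsf T}Mv_k=b_k\ \text{for all }k\}.$$

(b) *Let $W$ be a rational matrix of full column rank with rows $w_1^{\mathsf T},\dots,w_m^{\mathsf T}$, where $m\ge2$, and let $c\in\mathbb Q^m$. SDFP reduces to deciding infeasibility of*

$$Z\succeq0,\qquad w_k^{\mathsf T}Zw_k=c_k,\quad k=1,\dots,m.\tag{2}$$

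*If (2) is infeasible, then some $y$ satisfies*

$$W^{\mathsf T}\operatorname{diag}(y)W\prec0,\qquad c^{\mathsf T}y>0.\tag{3}$$

*Proof.* (a) Choose a rational $\varepsilon>0$ with $\varepsilon\|A(y)\|\le2$ on the cube, and put $M=(I-\varepsilon A(y))\oplus\operatorname{diag}(y)$. Then $\|M\|\le1$ if and only if $y\in S$. Matrices of this form are characterized by their zero entries and the equations

$$(e_i,\mathbf 1)^{\mathsf T}M\,\big(e_j,\ \varepsilon((A_l)_{ij})_{l=1}^n\big)=(I-\varepsilon A_0)_{ij}.$$

(b) By (F2), $A(y)\succeq0$ is feasible if and only if the system

$$t_LA_0+\textstyle\sum_l y_lA_l\succeq0,\qquad t_0\ge\tfrac12,\qquad t_j\ge t_{j-1}^2\quad(1\le j\le L)$$

has a solution with all variables in $[-1,1]$. Apply (a), and set $Z=\left[\begin{smallmatrix}I&M\\M^{\mathsf T}&I\end{smallmatrix}\right]$. Equations with $w=e_i$ and $w=e_i+e_j$ fix the two diagonal blocks. The choice $w=(u_k,v_k)$ then expresses the $k$th equation on $M$. This reduces SDFP to feasibility of (2), and (F1) gives the claim.

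Since $W^{\mathsf T}W\succ0$, the cone of vectors $c$ for which (2) is feasible is closed. Separation gives $y$ with $W^{\mathsf T}\operatorname{diag}(y)W\preceq0$ and $c^{\mathsf T}y>0$. Subtracting a small positive multiple of $\mathbf 1$ yields (3). ∎

## III. Lower bounds for decomposition & completion

### A. Decomposition with quadratic entries

Two facts about $2\times2$ matrices drive both results of this subsection. Let $K=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$.

**Lemma 2.**

(a) *If $s=s_0+s_1x+s_2x^2$, $s'=s'_0+s'_1x+s'_2x^2$, and $\left[\begin{smallmatrix}s&\beta x\\ \beta x&s'\end{smallmatrix}\right]$ is SOS, then $|\beta|\le\sqrt{s_0s_2'}+\sqrt{s_2s_0'}$.*

(b) *Let $0<\eta\le\frac12$. The system*

$$(1-t_0)^2\le1-\eta,\qquad \operatorname{diag}(t_{l-1},\,1-t_l)^2\preceq K\quad(1\le l\le L)\tag{4}$$

*has the solution $t_l=\eta^{2^l}$, and every solution has $t_L\ne0$.*

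*Proof.* (a) Factor the matrix using vectors $a+bx$ and $a'+b'x$. Then $\beta=\langle a,b'\rangle+\langle b,a'\rangle$, and Cauchy–Schwarz applies.

(b) For $|t|\le\frac12$, the matrix $K-\operatorname{diag}(t,1-t^2)^2$ has positive diagonal and determinant $t^2(1-3t^2+t^4)\ge0$. This verifies the stated solution. In any solution, $t_l=0$ forces $t_{l-1}=0$, whereas $t_0\ne0$. ∎

**Theorem 1 (Degree of decomposition).** *For even $r\ge4$, the cone of decomposable tridiagonal $r\times r$ matrices with univariate entries of degree at most two has description degree between $2^{r/2}$ and $2^{O(r)}$.*

*Proof.* The upper bound was given in Section II-B. Write $r=2L+2$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Consider the tridiagonal family

$$P_{\eta,\gamma}(x)=x^2I+x\,(J\oplus\dots\oplus J)+A,\qquad A=(1-\eta)\oplus K\oplus\dots\oplus K\oplus\gamma,\tag{5}$$

with $L+1$ copies of $J$, numbered from zero, and $L$ copies of $K$.

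*Step 1 (Decomposability).* We claim that $P_{\eta,\gamma}$ is decomposable if and only if (4) has a solution with $t_L^2\le\gamma$.

Given such a solution, place on the $l$th copy of $J$ the SOS matrix

$$\begin{bmatrix}1-t_l\\x\end{bmatrix}\begin{bmatrix}1-t_l\\x\end{bmatrix}^{\mathsf T}+\begin{bmatrix}x\\t_l\end{bmatrix}\begin{bmatrix}x\\t_l\end{bmatrix}^{\mathsf T}.$$

The remainder is constant, PSD and block diagonal, and each of its blocks lies in a clique.

Conversely, take a decomposition. The summand on the $l$th copy of $J$ has off-diagonal entry $x$ and diagonal entries $s,s'$ with $s_2,s_2'\le1$. Lemma 2(a) gives $\sqrt{s_0}+\sqrt{s_0'}\ge1$. We can therefore choose $t_l$ with $(1-t_l)^2\le s_0$ and $t_l^2\le s_0'$. The other summands are PSD at $x=0$, so

$$\operatorname{diag}(1-t_0,t_0,\dots,1-t_L,t_L)^2\preceq A.$$

This is the required system.

*Step 2 (Order of contact).* For $0<\eta\le\frac12$, let $f(\eta)$ be the minimum of $t_L^2$ over the compact set (4). By Lemma 2(b),

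$$0<f(\eta)\le\eta^{2^{L+1}}.$$

The points $(\eta,f(\eta))$ lie on the boundary of the decomposable part of the slice (5). If $\delta$ is the description degree, then one nonzero polynomial $g$ of degree at most $\delta$ vanishes at these points along a sequence $\eta\to0$.

Since $f>0$, we may divide $g$ by a power of $\gamma$ and assume $g(\eta,0)\not\equiv0$. Along the sequence, $g(\eta,0)=O(f(\eta))=O(\eta^{2^{L+1}})$. Hence $\delta\ge2^{L+1}=2^{r/2}$. ∎

**Theorem 2 (Complexity of decomposition).** *Decomposability of rational univariate matrices is SDFP-complete. This holds even when the matrix is SOS, its entries have degree at most two, and the graph is a clique with one pendant edge at each vertex.*

*Proof. Step 1 (A pair of diagonal inequalities).* For symmetric $n\times n$ matrices $A,B$ and $\Delta=\operatorname{diag}(\beta)$, let

$$P(x)=\begin{bmatrix}A+x^2B&x\Delta\\x\Delta&(1+x^2)I\end{bmatrix},\tag{6}$$

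with cliques $\{1,\dots,n\}$ and $\{i,n+i\}$. We claim that $P$ is decomposable if and only if some diagonal matrix $D=\operatorname{diag}(d_i)$ satisfies

$$D^2\preceq A,\qquad(\Delta-D)^2\preceq B.\tag{7}$$

Given $D$, place on the $i$th pendant edge the sum of the outer squares of $(d_i,x)$ and $((\beta_i-d_i)x,1)$. The remainder, $A-D^2+x^2(B-(\Delta-D)^2)$, is SOS.

Conversely, the $i$th pendant summand of a decomposition has the form $\left[\begin{smallmatrix}s&\beta_ix\\ \beta_ix&1+x^2\end{smallmatrix}\right]$. By Lemma 2(a), there is $d_i$ with $d_i^2\le s_0$ and $(\beta_i-d_i)^2\le s_2$. The constant and quadratic coefficients of the central summand are PSD, which gives (7).

*Step 2 (The reduction).* Take an instance of (2). To the system (4) with $\eta=\frac12$, append

$$\operatorname{diag}(t_L,\ c-y)^2\preceq\operatorname{diag}(0,c)^2+\Pi_{\mathbf 1},\tag{8}$$

$$\operatorname{diag}(\mathbf 1+y)^2\preceq I+\Pi_W.\tag{9}$$

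By Schur complements, (8) and (9) are LMIs in $(t_L,y)$. Choose $L$ by applying (F2) to these two alone.

Number the inequalities in (4), (8), (9) consecutively from $0$ to $L+2$. Each variable occurs in exactly two consecutive inequalities, through two expressions with a constant sum. That sum is $\beta=1$ for $t_l$ and $\beta=1+c_k$ for $y_k$.

Index rows by the variables. Let $A$ and $B$ be the direct sums of the right-hand sides of the even-numbered and odd-numbered inequalities, respectively. The whole system is then exactly (7).

*Step 3 (Correctness).* Suppose $Z$ solves (2). Then $\Gamma=WZW^{\mathsf T}$ is PSD, has diagonal $c\ge0$, and satisfies $\Pi_W\Gamma=0$. Pairing (9) with $\Gamma$ gives $c^{\mathsf T}y\le0$. Evaluating (8) on $\mathbf 1$ gives $t_L^2+\|y\|^2\le2c^{\mathsf T}y$. Thus $t_L=0$, which Lemma 2(b) excludes. So $P$ is not decomposable.

Suppose instead that (2) is infeasible, and take $y$ as in (3). At the point $(\varepsilon,\varepsilon y)$, the slack matrices of (8) and (9) are

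$$\Pi_{\mathbf 1}+2\varepsilon\operatorname{diag}(0,c_1y_1,\dots,c_my_m)+O(\varepsilon^2),\qquad \Pi_W-2\varepsilon\operatorname{diag}(y)+O(\varepsilon^2).$$

Both are positive definite for small $\varepsilon>0$, by (F3). By (F2), there is a solution of (8) and (9) with $t_L\ge2^{-2^L}$. We may decrease $t_L$ to $2^{-2^L}$ and then solve (4) by Lemma 2(b). So $P$ is decomposable.

*Step 4 (The matrix is always SOS).* For $x\ne0$, put $\mu=1+x^{-2}$ and $\nu=1+x^2$. Then $1/\mu+1/\nu=1$ and $\mu+\nu\ge4$. By a Schur complement, it suffices to prove $\mu A+\nu B-\Delta^2\succeq0$.

Let $\lambda_j$ be $\mu$ for even $j$ and $\nu$ for odd $j$, and discard the two PSD projectors. The row of $y_k$ then contains only the diagonal entry $\lambda_{L+1}c_k^2+\lambda_{L+2}-(1+c_k)^2$, which is nonnegative by Cauchy–Schwarz. On the rows of $t_0,\dots,t_L$, the quadratic form is

$$\Big(\frac\mu2-1\Big)z_0^2+\sum_{l=1}^L\big[\lambda_l(z_{l-1}+z_l)^2+(\lambda_l-1)z_l^2\big].$$

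The term $l=1$ is at least $(\nu-1)z_0^2/2$, and later terms are nonnegative. The form is therefore at least $(\mu+\nu-3)z_0^2/2\ge0$. Continuity covers $x=0$. ∎

### B. Completion with quartic entries

A scalar quadratic has only one Gram matrix. For tridiagonal matrices with quadratic entries, the consistency condition of [1] is therefore automatic. Degree four is the first case in which it matters.

Let $r\ge4$ be even and $q=1+x^2$. Put $q_1=q_r=1$ and $q_i=q$ for $1<i<r$. For $\beta\in[0,1]^{r-1}$, define a tridiagonal partial matrix by

$$p_{ii}=q_i^2,\qquad p_{i,i+1}=2\beta_i\,x\,q_iq_{i+1}/q.\tag{10}$$

These are polynomials of degree at most four, and every specified $2\times2$ block is SOS.

**Theorem 3 (Degree of completion).** *For even $r\ge4$, the partial matrix (10) is completable if and only if*

$$\sum_{i=1}^{r-1}\arccos\beta_i\ \ge\ \frac\pi2.\tag{11}$$

*The cone of completable tridiagonal partial matrices of order $r$, with univariate entries of degree at most four, has description degree between $2^{r-2}$ and $2^{O(r)}$.*

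*Proof.* Write $\cos\theta=2x/q$ and $\sin\theta=(1-x^2)/q$. The quadratics divided by $q$ are exactly the linear combinations of $1,\cos\theta,\sin\theta$.

*Step 1 (Necessity).* Factor a completion as $(\langle m_i,m_j\rangle)$. The curves

$$n_i=m_i/q_i=a_i+b_i\cos\theta+c_i\sin\theta$$

satisfy $\|n_i\|=1$ and $\langle n_i,n_{i+1}\rangle=\beta_i\cos\theta$.

Comparing Fourier coefficients in $\|n_i\|^2=1$ gives $\|b_i\|=\|c_i\|$ and $\|a_i\|^2+\|b_i\|^2=1$. Write $\|b_i\|=\sin\varphi_i$ with $\varphi_i\in[0,\pi/2]$. Since $m_1$ and $m_r$ are constant, $\varphi_1=\varphi_r=0$. The coefficient of $\cos\theta$ in $\langle n_i,n_{i+1}\rangle$ gives

$$\beta_i=\langle a_i,b_{i+1}\rangle+\langle b_i,a_{i+1}\rangle\le\sin(\varphi_i+\varphi_{i+1}).$$

Set $\chi_i=\varphi_i$ for odd $i$ and $\chi_i=\pi/2-\varphi_i$ for even $i$. The last inequality becomes $|\chi_{i+1}-\chi_i|\le\arccos\beta_i$. Since $\chi_1=0$ and $\chi_r=\pi/2$, condition (11) follows.

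*Step 2 (Sufficiency).* Under (11), choose $0=\chi_1\le\dots\le\chi_r=\pi/2$ with increments at most $\arccos\beta_i$, and recover the $\varphi_i$. Take orthonormal vectors $e,e',f_1,\dots,f_r$. For odd $i$, set

$$n_i=\cos\varphi_i\,e+\sin\varphi_i\,(e'\cos\theta+f_i\sin\theta).$$

For even $i$, use the same formula with $e$ and $e'$ exchanged.

The vector polynomials $q_in_i$ complete (10) with $\beta_i$ replaced by $\beta_i'=\sin(\varphi_i+\varphi_{i+1})\ge\beta_i$. Write $\beta_i=\lambda_i\beta_i'$ with $\lambda_i\in[0,1]$. By [3], there is a constant PSD matrix with unit diagonal and $(i,i+1)$ entries $\lambda_i$. Multiplying entrywise by it gives the desired completion.

*Step 3 (Counting roots).* For $\psi_i>0$ with $\sum_{i=1}^{r-2}\psi_i<\pi/2$, the point

$$\beta(\psi)=\big(\cos\psi_1,\dots,\cos\psi_{r-2},\ \sin\textstyle\sum_i\psi_i\big)$$

lies on the boundary of (11). Let $\delta$ be the description degree. A finite product of nonzero polynomials of degree at most $\delta$ vanishes at all these points. By analyticity, one factor $g$ satisfies $g(\beta(\psi))=0$ for every $\psi\in\mathbb R^{r-2}$.

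For generic small $\psi$, the univariate polynomial $g(\cos\psi_1,\dots,\cos\psi_{r-2},\cdot)$ is nonzero. Changing the signs of the $\psi_i$ shows that it has the $2^{r-2}$ distinct roots $\sin(\sum_i\pm\psi_i)$. Hence $\delta\ge2^{r-2}$. The upper bound was given in Section II-B. ∎

### C. Completion with entries of arbitrary degree

We now construct partial matrices whose completions can be listed exactly. The idea is to make each edge block singular at enough real points that neighbouring rows must share their Gram vectors.

Let $\mathcal A$ be a finite set of integers, called *nodes*, and let $\Xi=\operatorname{diag}(\alpha)_{\alpha\in\mathcal A}$. Assign to each vertex $i$ of a tree a nonzero vector $a_i\in\mathbb Q^{\mathcal A}$ with support $T_i$. Assume that, for each node $\alpha$, the vertices with $\alpha\in T_i$ form a nonempty subtree. Put

$$\omega_i(x)=\prod_{\alpha\in T_i}(x-\alpha),\qquad\phi_i(x)=\omega_i(x)(xI-\Xi)^{-1}a_i.$$

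Each $\phi_i$ is a vector polynomial of degree less than $|T_i|$. For a symmetric matrix $G$, define $F_G=(\phi_i^{\mathsf T}G\phi_j)_{ij}$.

**Lemma 3.** *Fix a symmetric matrix $G^0$, and let $P$ be the restriction of $F_{G^0}$ to $\mathcal E^*$. The completions of $P$ are exactly the matrices $F_G$ with*

$$G=G^0+\Xi X-X\Xi\succeq0,$$

*where $X$ is skew-symmetric and*

$$(Xa_i)_\alpha=0\qquad\text{for all }(i,j)\in\mathcal E^*,\ \alpha\in T_j.\tag{12}$$

*Proof.* With $R=(xI-\Xi)^{-1}$, we have $R(\Xi X-X\Xi)R=RX-XR$. For $G=G^0+\Xi X-X\Xi$ with $X$ skew-symmetric, this gives

$$\frac{(F_G-F_{G^0})_{ij}}{\omega_i\omega_j}=\sum_\alpha\frac{a_{i\alpha}(Xa_j)_\alpha+a_{j\alpha}(Xa_i)_\alpha}{x-\alpha}.\tag{13}$$

The diagonal entries vanish exactly when each $Xa_i$ vanishes on $T_i$. Given this, the entry on an edge vanishes exactly when $Xa_i$ vanishes on $T_j$ and $Xa_j$ vanishes on $T_i$. Thus $F_G$ agrees with $P$ if and only if (12) holds. It is SOS when $G\succeq0$.

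Conversely, factor any completion as $(\langle m_i,m_j\rangle)$. The specified diagonal forces $\deg m_i<|T_i|$. For $\alpha\in T_i$, we have $\phi_i(\alpha)=\kappa_{i\alpha}e_\alpha$, where $\kappa_{i\alpha}=a_{i\alpha}\omega_i'(\alpha)\ne0$. Set $z_{i\alpha}=m_i(\alpha)/\kappa_{i\alpha}$.

If $i,j$ are adjacent and $\alpha\in T_i\cap T_j$, then

$$\|z_{i\alpha}\|^2=\langle z_{i\alpha},z_{j\alpha}\rangle=\|z_{j\alpha}\|^2=G^0_{\alpha\alpha},$$

so $z_{i\alpha}=z_{j\alpha}$. By the subtree assumption, this vector depends only on $\alpha$. Call it $z_\alpha$.

Interpolation on $T_i$ gives $m_i=\sum_\alpha\phi_{i\alpha}z_\alpha$. The completion is therefore $F_G$ with $G=(\langle z_\alpha,z_\beta\rangle)\succeq0$. Since $G$ and $G^0$ have the same diagonal, $X_{\alpha\beta}=(G-G^0)_{\alpha\beta}/(\alpha-\beta)$ for $\alpha\neq\beta$ defines the required skew-symmetric matrix. ∎

For a skew-symmetric matrix $Y$, define the symmetric matrix

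$$\Omega(Y)=\begin{bmatrix}0&-Y\\Y&0\end{bmatrix}.$$

Then $\Omega(Y)\succeq0$ means $Y=0$, and $I+\Omega(Y)\succeq0$ means $\|Y\|\le1$. Moreover,

$$(u,\alpha u)^{\mathsf T}\,\Omega(Y)\,(v,\beta v)=(\alpha-\beta)\,u^{\mathsf T}Yv.\tag{14}$$

We write $Y[\Lambda]$ for the principal submatrix on an index set $\Lambda$.

**Lemma 4.** *Let $\Lambda_1,\dots,\Lambda_h$, with $h\ge2$, be finite sets such that consecutive sets intersect and each index lies in an interval of consecutive sets. Let $H_j$ be rational symmetric matrices of order $2|\Lambda_j|$. One can compute in polynomial time a rational tridiagonal partial matrix that is completable if and only if some skew-symmetric $Y$ satisfies*

$$H_j+\Omega(Y[\Lambda_j])\succeq0,\qquad j=1,\dots,h.\tag{15}$$

*Proof. Step 1 (Nodes).* Partition an initial segment of the positive integers into groups $B_1,\dots,B_{2h-1}$. The group $B_{2j-1}$ contains a pair of nodes for each index in $\Lambda_j$. The group $B_{2j}$ contains a pair for each index in $\Lambda_j\cap\Lambda_{j+1}$. Call this index the *label* $\ell(\alpha)$ of the node $\alpha$, and put

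$$R_\alpha=(e_{\ell(\alpha)},\ \alpha e_{\ell(\alpha)}),\qquad U_b=B_b\cup B_{b+1}.$$

Choose a rational $\rho\ge\max_j\|H_j\|$, and pad each $H_j$ with zeros. Define the symmetric matrix $G^0$ as follows.

- If $\alpha\in B_{2j-1}$ and $\beta$ is in the same or a neighbouring group, set $G^0_{\alpha\beta}=G^0_{\beta\alpha}=R_\alpha^{\mathsf T}H_jR_\beta$.
- If $\alpha,\beta$ are in the same even-numbered group, set $G^0_{\alpha\beta}=\rho R_\alpha^{\mathsf T}R_\beta$.
- Set all other entries to zero.

*Step 2 (The path).* Let $\sigma\in\{\pm1\}^{\mathcal A}$ take opposite signs on each pair. For each $b$, list the vector $\sigma|_{U_b}$ and all vectors

$$2\sigma|_{U_b}+e_\alpha-e_\beta,\qquad \alpha,\beta\in U_b,\quad\alpha\ne\beta,\quad\ell(\alpha)=\ell(\beta).$$

Each has support $U_b$. Concatenate these lists, inserting $\sigma|_{B_b}$ between lists $b-1$ and $b$. Assign the resulting vectors to the successive vertices of a path. Each node occurs in an interval of vertices, so Lemma 3 applies. The resulting partial matrix is computable in polynomial time.

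The conditions (12) with $i=j$ force $X[U_b]$ to annihilate each listed difference $e_\alpha-e_\beta$. By skew-symmetry, the entries of $X[U_b]$ then depend only on the labels.

Conversely, this property implies all of (12). Indeed, each listed vector sums to zero on every label, and adjacent vectors are supported in a common $U_b$.

If two labels lie in two of the sets $\Lambda_j$, they lie in every set between them, so these local descriptions agree. Hence (12) holds if and only if there is one skew-symmetric $Y$ with $X_{\alpha\beta}=Y_{\ell(\alpha)\ell(\beta)}$ on every $U_b\times U_b$.

*Step 3 (Positivity).* Let $B_{2j-1}$ be the odd-numbered group in $U_b$. Let $R$ have the columns $R_\alpha$ for $\alpha\in U_b$, restricted to the two copies of $\Lambda_j$. Obtain $R'$ from $R$ by zeroing the columns of $B_{2j-1}$. By (14),

$$G[U_b]=R^{\mathsf T}\big(H_j+\Omega(Y[\Lambda_j])\big)R+R'^{\mathsf T}(\rho I-H_j)R'.$$

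The second term is PSD and vanishes on $B_{2j-1}$. The columns of $R$ indexed by $B_{2j-1}$ form an invertible matrix. Thus $G[U_b]\succeq0$ is equivalent to the $j$th inequality in (15).

A completion therefore yields a solution of (15). Conversely, a solution gives compatible PSD blocks $G[U_b]$. Their pattern is chordal, so they extend to a PSD matrix $G$ by [3]. This $G$ has the same diagonal as $G^0$, and (12) involves only entries within the blocks. Lemma 3 then gives a completion. ∎

**Theorem 4 (Complexity of completion).** *Completability of tridiagonal partial matrices with rational univariate entries, with the degree part of the input, is SDFP-complete. This holds even when every specified $2\times2$ block is SOS.*

*Proof.* We reduce infeasibility of (2) to a system of the form (15).

*Step 1 (A homogeneous system).* For $N\in\mathbb R^{m\times m}$ and $s\in\mathbb R^m$, consider

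$$-W^{\mathsf T}(N+N^{\mathsf T})W\succeq0,\qquad s_k\pm N_{kl}\ge0\quad(k\ne l).\tag{16}$$

Put $\kappa=2m\|c\|_\infty+1$ and $\tau=\mathbf 1^{\mathsf T}(Nc-\kappa s)$.

If (2) is infeasible, take $N=\operatorname{diag}(y)$ with $y$ from (3), and take $s$ small and positive. Then (16) holds strictly and $\tau>0$.

If $Z$ solves (2), then $\Gamma=WZW^{\mathsf T}$ has diagonal $c$ and entries bounded by $\|c\|_\infty$. Every solution of (16) has $\langle\Gamma,N\rangle\le0$, and hence

$$\tau\le\tau-\langle\Gamma,N\rangle=\sum_{k\ne l}N_{kl}(c_l-\Gamma_{kl})-\kappa\sum_ks_k\le0.$$

*Step 2 (Skew-symmetric form).* Regard $[N\ \ s]$ as the upper right block of a skew-symmetric matrix $Y$ of order $2m+1$. Each constraint in (16) can be written as

$$U^{\mathsf T}YV+(U^{\mathsf T}YV)^{\mathsf T}=C^{\mathsf T}\Omega(Y)C\succeq0,\qquad C=\begin{bmatrix}V\\U\end{bmatrix},$$

with $U,V$ rational. Also, $\tau=u^{\mathsf T}Yv$ for two linearly independent rational vectors $u,v$. After a rational congruence of $Y$, we may assume $\tau=Y_{12}$.

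Replace each constraint by

$$\Pi_C+\Omega(Y)\succeq0.\tag{17}$$

This implies the original constraint, because $\Pi_CC=0$. By (F3), small positive multiples of a strict solution of (16) satisfy (17). Thus the system (17) has a solution with $Y_{12}>0$ if and only if (2) is infeasible.

Its solution set is convex and contains zero. So in the infeasible case, (F2) gives a solution with $Y_{12}=2^{-2^L}$.

*Step 3 (Forcing $Y_{12}>0$).* Enlarge $Y$ by new indices $i_0,\dots,i_{L-1}$. Put $i_L=1$, $i_{L+1}=2$ and $t_l=Y_{i_li_{l+1}}$. Impose

$$t_0=\tfrac12,\qquad t_l^2+(t_{l+1}-1)^2+Y_{i_li_{l+2}}^2\le1\quad(0\le l<L).\tag{18}$$

The first condition has the form $\Omega(Y[\Lambda]-Y^0)\succeq0$ on $\Lambda=\{i_0,i_1\}$, for a constant $Y^0$. The norm of a $3\times3$ skew-symmetric matrix is the Euclidean norm of its three upper entries. So each other condition has the form $I+\Omega(Y[\Lambda]-Y^0)\succeq0$ on $\Lambda=\{i_l,i_{l+1},i_{l+2}\}$.

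By induction, (18) forces $t_l>0$ for all $l$. It is satisfied by $t_l=2^{-2^l}$ and $Y_{i_li_{l+2}}=0$. Therefore (17) and (18) are jointly feasible exactly when (2) is infeasible.

List the constraints (18) in order, followed by those in (17). Their index sets satisfy the hypotheses of Lemma 4, which completes the reduction.

Finally, test the specified blocks of the resulting matrix in polynomial time. If one is not SOS, there is no completion, and we output (1) instead. ∎

When the tree may branch, Lemma 3 controls the entire set of completions.

**Theorem 5 (Sets of completions).** *Let $S=\{y\in[-1,1]^n:A(y)\succeq0\}$ for a rational pencil $A$. One can compute in polynomial time a rational univariate partial matrix, on a rooted tree of depth two, whose set of completions is the image of $S$ under an injective rational affine map.*

*Proof.* Apply Lemma 1(a) and put $Y=\left[\begin{smallmatrix}0&M\\-M^{\mathsf T}&0\end{smallmatrix}\right]$. After relabelling, $S$ is the set of skew-symmetric $Y$ with $\|Y\|\le1$ and $u_k^{\mathsf T}Yv_k=b_k$ for all $k$. Add the trivial equations $e_i^{\mathsf T}Ye_i=0$, so that the $u_k$ span the whole space. Let $Y^0$ be the rational solution of the equations corresponding to $y=0$.

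For equation $k$, take four nodes and attach to them the vectors $u_k,u_k,v_k,v_k$. Let $\Theta$ have the attached vectors as its columns. Both $\Theta$ and $R=\left[\begin{smallmatrix}\Theta\\ \Theta\Xi\end{smallmatrix}\right]$ have full row rank. Set $G^0=R^{\mathsf T}(I+\Omega(Y^0))R$.

Let $\sigma_k$ equal $(1,-1,1,-1)$ on the nodes of equation $k$ and zero elsewhere, and let $\alpha_k$ be the first of these nodes. Assign $\sigma=\sum_k\sigma_k$ to the root. Its children carry a basis of $\ker\Theta$ and the vectors $\sigma_k$. The vertex carrying $\sigma_k$ has one child, which carries $e_{\alpha_k}$. The subtree assumption holds, since $\sigma$ has full support.

The conditions (12) for the root and its children say that $X$ annihilates $\ker\Theta$. Equivalently, $X=\Theta^{\mathsf T}(Y-Y^0)\Theta$ for a unique skew-symmetric $Y$. The condition for $e_{\alpha_k}$ then says $v_k^{\mathsf T}(Y-Y^0)u_k=0$, which is equation $k$. By (14), $G=R^{\mathsf T}(I+\Omega(Y))R$, and this is PSD exactly when $\|Y\|\le1$. So $Y\mapsto F_G$ maps $S$ onto the set of completions.

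If $Y$ and $Y'$ give the same matrix, apply (13) to the root and the vertex carrying $e_{\alpha_k}$. This gives $\Theta^{\mathsf T}(Y-Y')u_k=0$ for every $k$, so $Y=Y'$. ∎

For example, the LMIs $\left[\begin{smallmatrix}1&y\\y&1/p\end{smallmatrix}\right]\succeq0$ and $\left[\begin{smallmatrix}py&1\\1&y\end{smallmatrix}\right]\succeq0$ force $y=p^{-1/2}$. Use one such pair for each of the first $n$ primes. Theorem 5 gives a rational partial matrix of size polynomial in $n$ with a unique completion, whose coefficients generate a number field of degree $2^n$.

## IV. Application to matrix-valued SOS programs

The experiments in [1] compare the two values

$$\gamma^*=\inf\{\gamma:P+\gamma I\text{ is SOS}\},\qquad\tilde\gamma=\inf\{\gamma:P+\gamma I\text{ is decomposable}\}.$$

The decomposable cone is closed, since it is a finite sum of closed subcones of a closed pointed cone. Thus $\tilde\gamma\le0$ exactly when $P$ is decomposable.

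**Corollary 1.** *Consider rational univariate quadratic matrices with chordal patterns.*

(a) *Deciding $\gamma^*\le0$ takes polynomial time, whereas deciding $\tilde\gamma\le0$ is SDFP-complete.*

(b) *For every even $r\ge4$, there is a tridiagonal matrix of order $r$, with coefficients in $\{0,\frac12,1,2\}$, for which*

$$\gamma^*=0<\tilde\gamma\le2^{-2^{r/2}}.$$

*Proof.* Part (a) follows from Section II-A and Theorem 2.

For (b), take $P=P_{1/2,0}$ in (5). The proof of Theorem 1 shows that $P$ is not decomposable, and that it becomes so when $2^{-2^{r/2}}$ is added to its last diagonal entry. This gives the bounds on $\tilde\gamma$.

The last diagonal entry is $x^2$, so $\gamma^*\ge0$. Moreover,

$$z^{\mathsf T}Pz=(\tfrac12+x^2)z_1^2+2xz_1z_2+x^2z_2^2+\sum_{l=1}^L\big[(z_{2l}+z_{2l+1})^2+x^2z_{2l+1}^2+(z_{2l+1}+xz_{2l+2})^2\big].$$

The term $l=1$ is at least $x^2z_2^2/(1+x^2)$. Using this bound and dropping the later terms leaves a form in $(z_1,z_2)$ with positive first diagonal entry and determinant $x^4(\frac32+x^2)/(1+x^2)\ge0$. Hence $P$ is SOS and $\gamma^*=0$. ∎

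At $r=20$, this SOS matrix fails the decomposition test by at most $2^{-1024}$.

## V. Conclusion

The semidefinite tests of [1] are complete for semidefinite feasibility in one variable, although constant chordal completion and univariate SOS recognition both take polynomial time. For tridiagonal matrices, eliminating the Gram variables costs exponential degree, starting at the lowest entry degrees for which the extra conditions matter. These results concern exact tests and do not conflict with the numerical savings reported in [1].

Two cases remain open. Theorem 2 uses a large clique, and Theorem 4 uses growing degree. We have not determined the Turing complexity of tridiagonal decomposition, or of tridiagonal completion at a fixed degree of four or more. By Theorem 3, a polynomial-time algorithm for the latter would decide inequality (11) exactly for rational $\beta_i$.

## References

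[1] Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, "Decomposition and completion of sum-of-squares matrices," arXiv:1804.02711, 2018.

[2] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, vol. 107, 1988.

[3] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.

[4] M. Laurent, "Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems," *SIAM J. Matrix Anal. Appl.*, vol. 22, 2000.

[5] M.-D. Choi, T. Y. Lam, and B. Reznick, "Real zeros of positive semidefinite forms. I," *Math. Z.*, vol. 171, 1980.

[6] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[7] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," *Math. Program.*, vol. 77, 1997.

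[8] L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," *J. Global Optim.*, vol. 10, 1997.

[9] S. P. Tarasov and M. N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation," arXiv:cs/0512035, 2005.

[10] A. Meiburg, "$\exists\mathbb R\subseteq\mathsf{CH}$," arXiv:2610.10514, 2026.

[11] Y. Zheng and G. Fantuzzi, "Sum-of-squares chordal decomposition of polynomial matrix inequalities," *Math. Program.*, vol. 197, 2023.

[12] W. Barrett, C. R. Johnson, and P. Tarazaga, "The real positive definite completion problem for a simple cycle," *Linear Algebra Appl.*, vol. 192, 1993.

[13] B. Sturmfels and C. Uhler, "Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry," *Ann. Inst. Statist. Math.*, vol. 62, 2010.

[14] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

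[15] A. Bhardwaj, C. Chen, and V. Narayanan, "Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations," arXiv:2609.36827, 2026.
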